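# How noisy can a low-rank network be? The exact threshold for estimating peer effects

Claude

*Autonomous unpublished manuscript*

> Network smoothing estimates a peer effect from a noisy network by first estimating the expected adjacency matrix. We find how much edge noise any method can tolerate. In our setting the true network is a dense binary random dot product graph of fixed rank $d\ge2$, the regression design is well conditioned, the regression errors have conditional mean zero, and dyads are observed independently through a known noise mechanism. For Gaussian noise of variance $\nu$, the peer effect can be estimated uniformly at rate $n^{-1/2}$ if and only if $\nu=O(n)$. It can be estimated uniformly consistently if and only if $\nu=o(n^{1+1/k_d})$, where $k_2=4$, $k_3=8$ and $k_d=4d-5$ for $d\ge4$. Existing guarantees for smoothing require $\nu=o(\sqrt n)$, and the expected adjacency matrix can no longer be estimated once $\nu$ is of order $n$. Expressed through a divergence, the same thresholds hold for every such noise mechanism, including missing and flipped edges. If the regression errors are also independent of the latent positions, the consistency threshold is unchanged for $d\le3$, and we bound its exponent above and below by $1+\Theta(1/d)$.

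## 1 Introduction

Peer effects are defined through a network that is rarely measured accurately. Hayes and Levin (2026) study this problem in the model

$$Y_i=W_i^\top\gamma+X_i^\top\delta+\beta\,(GY)_i+\varepsilon_i. \tag{1}$$

Here $W_i$ contains observed covariates, $X_i\in\mathbb R^d$ is an unobserved latent position, and the adjacency matrix $A$ has conditional expectation $P_{ij}=X_i^\top X_j$. Under *peer contagion*, $G$ is the row normalization of $A$. Under *latent contagion*, it is the row normalization of $P$.

They show that the two models are asymptotically interchangeable, and propose estimating $\beta$ by plugging in a low-rank estimate of $P$. With additive edge noise of variance $\nu$, their Assumption 1 and their bound on the latent positions force $\nu=o(\sqrt n/\log^2n)$. This leaves two questions. How much more noise can be tolerated? And is anything lost by reducing the problem to estimation of $P$?

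We answer both for dense binary networks of fixed rank, with a well-conditioned design, conditionally centered errors and a known noise mechanism. Define

$$k_2=4,\qquad k_3=8,\qquad k_d=4d-5\quad(d\ge4). \tag{2}$$

For Gaussian edge noise, under either contagion model, the worst-case behavior is as follows.

| Noise variance | Estimation of $\beta$ |
|---|---|
| $\nu=O(n)$ | possible at rate $n^{-1/2}$ |
| $n\ll\nu\ll n^{1+1/k_d}$ | consistent, but necessarily slower |
| $\nu\gtrsim n^{1+1/k_d}$ | no consistent estimator |

In the middle row $P$ cannot be estimated consistently, so the reduction to matrix estimation gives up a polynomial range of noise levels. That range narrows as the rank grows.

The integer $k_d$ is the number of edges in the largest tree that must be counted to separate contagion from homophily. Its value comes from the degree normalization in (1). In the limit, $(GY)_i$ is a ratio of two linear functions of $X_i$, and this nonlinearity is what distinguishes it from $X_i^\top\delta$. Multiplying (1) by the degree gives a polynomial equation whose moments are tree densities. Eliminating $\delta$ from that equation takes four edges per latent dimension. From rank four onward, an additional constraint saves exactly one edge. Our main work is to construct pairs of models with different peer effects that agree on all smaller trees.

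### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{KL}$ for Kullback–Leibler divergence, and $|T|$ for the number of edges of a tree $T$. In expectations, $(X,W,\varepsilon)$ denotes the variables of a generic node. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the model class, and $O_p$ statements are uniform over that class and over noise mechanisms.

## 2 Related work

The closest work is Hayes and Levin (2026). Hayes and Levin (2025) give minimax rates for linear-in-means models on an observed network, where the difficulty is asymptotic collinearity. Our examples have no such collinearity: without edge noise, $\beta$ is estimable in them at rate $n^{-1/2}$.

Several other papers estimate a network or its distribution and then estimate the peer effect. Zhang, Ye and Huang (2026) treat latent contagion in a logistic latent space model with diverging degrees. Li, de Paula and Wang (2026) denoise a low-rank-plus-sparse network. Boucher and Houndetoungan (2025) start from a consistent estimate of the network distribution, and Lewbel, Qu and Tang (2025) correct for misclassified links. To our knowledge, no earlier work locates the noise level at which $\beta$ in (1) becomes inestimable.

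Our tools have several sources. Subgraph moments for network models are developed by Bickel, Chen and Levina (2011), and Chang, Kolaczyk and Yao (2022) correct them for edge noise. Abbe, Li and Sly (2020) learn the part of a sparse graphon above a Kesten–Stigum threshold. Sogan and Rebafka (2026) use rooted paths to identify spectral coordinates of generic finite-rank graphons. The principle that the first differing moment governs estimation under heavy noise is familiar from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

We take the comparison of general noise with erasures from Polyanskiy and Wu (2018). Our example for $d\ge4$ builds on the non-identification of the Gaussian errors-in-variables model (Reiersøl, 1950). The new content is the exact value (2), including both the identification argument and the examples showing that it cannot be improved.

## 3 Models and Estimators

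### 3.1 Setup

Let $(X_i,W_i,\varepsilon_i)$, $i\le n$, be i.i.d., where $W_i\in\mathbb R^p$ has first coordinate $1$. Given these variables, the entries $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=X_i^\top X_j$. We set the diagonals of $A$ and $P$ to zero, and an isolated node has a zero row in $G$. Outcomes follow (1). All results hold under both contagion models.

Put $\mu=\mathbb EX$ and $t(x)=x^\top\mu$. The population peer average $g$ solves

$$g(x)=\frac{\mathbb E\big[x^\top X\,\{W^\top\gamma+X^\top\delta+\beta g(X)\}\big]}{t(x)}. \tag{3}$$

For $|\beta|<1$ the right side is a contraction in the supremum norm on the support of $X$, so $g$ exists and is unique. Define

$$f=W^\top\gamma+X^\top\delta+\beta g,\qquad Y^*=f+\varepsilon,\qquad m=\mathbb E[XY^*],\qquad s(x)=x^\top m.$$

Then $g=s/t$, and

$$tf=t\,W^\top\gamma+t\,X^\top\delta+\beta s. \tag{4}$$

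Let $\mathcal M=\mathcal M(d,p,c_0)$ be the class of models satisfying Assumptions 1–3 in the Appendix. In brief, covariates and coefficients are bounded, $|\beta|\le1-c_0$, and edge probabilities lie in $[c_0,1-c_0]$. The errors have conditional mean zero and bounded conditional variance. The second moment matrix of $(W,X,g)$ is at least $c_0I$.

### 3.2 A Model of Measurement Error

We observe the outcomes, the covariates and a variable $N_{ij}$ for each dyad $i<j$. Given everything else, the $N_{ij}$ are independent, with density $\psi_1$ if $A_{ij}=1$ and $\psi_0$ otherwise. The densities are known and may depend on $n$. Define

$$\chi=\frac12\int\frac{(\psi_1-\psi_0)^2}{\psi_0+\psi_1}\in(0,1],\qquad \lambda=n\chi.$$

Three examples are:

- **Gaussian noise** of variance $\nu\ge1$ gives $\chi\asymp1/\nu$.
- **Missing dyads**, each observed with probability $\rho$, give $\chi=\rho$.
- **Flipped dyads**, each flipped with probability $\rho$, give $\chi=(1-2\rho)^2$.

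Thus $\lambda$ is the effective number of observed dyads per node.

### 3.3 Identification

A *marked tree* $T$ assigns to each vertex $v$ a function $\phi_v(W,Y)$ of the form $W_aW_b$ or $W_aY$, with $a,b\le p$. Its *density* is

$$\tau(T)=\mathbb E\Big[\prod_v\phi_v(W_v,Y_v^*)\prod_{uv\in T}X_u^\top X_v\Big], \tag{5}$$

where the vertices carry independent copies of $(X,W,Y^*)$. Let $\tau_k$ be the vector of densities of marked trees with at most $k$ edges.

**Proposition 1.** *Let $d\ge2$, and consider two models in $\mathcal M$, indexed by $0$ and $1$.*

*(a) If $\tau^0_{k_d}=\tau^1_{k_d}$, then $\beta_0=\beta_1$.*

*(b) In all cases, $|\beta_0-\beta_1|\le C\|\tau^0_{4d-4}-\tau^1_{4d-4}\|$.*

### 3.4 Estimators

Let $\omega=(\psi_1-\psi_0)/(\psi_0+\psi_1)$, and set

$$\hat A_{ij}=\frac{\omega(N_{ij})-\int\omega\psi_0}{2\chi}.$$

Since $\int\omega(\psi_1-\psi_0)=\int\omega^2(\psi_0+\psi_1)=2\chi$, this variable has conditional mean $A_{ij}$ and conditional variance at most $1/(2\chi)$.

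**Definition 1** (Tree estimator). Let $\hat\tau(T)$ be the average of

$$\prod_v\phi_v(W_{\iota(v)},Y_{\iota(v)})\prod_{uv\in T}\hat A_{\iota(u)\iota(v)}$$

over injections $\iota$ of the vertices of $T$ into $\{1,\dots,n\}$. Fix a sequence of models whose vectors $\tau_k$ are dense in $\tau_k(\mathcal M)$. The estimator $\hat\beta_k$ is the peer effect of the first model in the sequence that minimizes $\|\hat\tau_k-\tau_k\|$ to within $1/n$.

### 3.5 Main Results

Throughout, $d\ge2$ and $p\ge1$ are fixed, and $c_0>0$ is fixed and sufficiently small in terms of $d$ and $p$. The noise mechanisms form an arbitrary sequence as in Section 3.2.

**Theorem 1** (Consistency threshold). *An estimator of $\beta$ that is consistent uniformly over $\mathcal M$ exists if and only if*

$$n\lambda^{k_d}\to\infty.$$

*When this holds, $\hat\beta_{k_d}$ is such an estimator.*

For example, in rank two it is necessary and sufficient that the expected number of randomly sampled dyads grow faster than $n^{3/4}$. Almost every node may then have no observed dyad at all.

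To describe rates, put $r_n(k)=\min\{1,\ n^{-1/2}\min(1,\lambda)^{-k/2}\}$.

**Theorem 2** (Rates). *Uniformly over $\mathcal M$, we have $\hat\beta_{4d-4}-\beta=O_p(r_n(4d-4))$. Conversely, for all large $n$,*

$$\inf_{\hat\beta}\sup_{\mathcal M}\ \mathbb P\big(|\hat\beta-\beta|\ge c\,r_n(k_d)\big)\ge c.$$

*In particular, the rate $n^{-1/2}$ is uniformly attainable if and only if $\liminf\lambda>0$. For $d\in\{2,3\}$, the minimax rate is $r_n(k_d)$ at every noise level.*

The class $\mathcal M$ lets the shape of the error distribution vary with $X$, and our sharp example for $d\ge4$ uses this freedom. The next result removes it.

**Theorem 3** (Independent errors). *Let $k=4$ if $d=2$, and $k=\max\{8,d-3\}$ if $d\ge3$. There are two fixed models in $\mathcal M$, with different peer effects and with $\varepsilon$ independent of $(X,W)$, that cannot be distinguished with vanishing error probabilities when $n\lambda^k=O(1)$.*

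Finally, we record that matrix estimation fails earlier. Bounds of this type are familiar for networks without outcomes (McMillan and Smith, 2016). We check that observing the outcomes does not change the conclusion.

**Proposition 2.** *There is a model in $\mathcal M$ with the following property. If $\lambda\le\bar\lambda<\infty$, then every estimator $\hat P$ satisfies*

$$\mathbb P\Big(n^{-2}\sum_{i\ne j}(\hat P_{ij}-P_{ij})^2\ge c\Big)\ge c,$$

*where $c>0$ may depend on $\bar\lambda$.*

All proofs are in the Appendix. Appendix A compares $Y$ with $Y^*$, and general noise with erasures. Appendices B and C give the upper bounds. Appendix D bounds the divergence between models that agree on small trees, and Appendix E constructs such models.

## 4 Discussion

For the networks considered here, a consistent estimate of $P$ is not needed to estimate a peer effect. The gain from bypassing $P$ is a factor $n^{1/k_d}$ in tolerable Gaussian noise variance. This is $n^{1/4}$ in rank two and $n^{1/15}$ in rank five, the rank in the simulations of Hayes and Levin (2026). By Theorem 3, no fixed power of $n$ can be gained in all ranks at once, even with independent errors.

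Two gaps remain when $d\ge4$. The two rates in Theorem 2 differ by a factor of up to $\lambda^{-1/2}$ when $\lambda<1$. With independent errors, we place the critical tree size only between $\max\{8,d-3\}$ and $4d-5$.

Our estimator is meant to show that the lower bounds are sharp. It uses $d$, $c_0$ and the noise mechanism, and we make no claim about its computational cost or limiting distribution.

## Appendix

The class $\mathcal M(d,p,c_0)$ is defined by the following conditions.

**Assumption 1.** For all $x,x'$ in the support of $X$, $c_0\le x^\top x'\le1-c_0$. Also $\|W\|,\|\gamma\|,\|\delta\|\le1/c_0$ and $|\beta|\le1-c_0$.

**Assumption 2.** $\mathbb E[\varepsilon\mid X,W]=0$ and $\mathbb E[\varepsilon^2\mid X,W]\le1/c_0$.

**Assumption 3.** The vector $Z=(W^\top,X^\top,g(X))^\top$ satisfies $\mathbb E[ZZ^\top]\succeq c_0I$.

## A Technical Results

In this section, $X,W,U,Y,Y^*,\zeta$ and $g$ also denote the arrays of their values at the $n$ nodes.

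**Lemma 1.** *Let $\Delta=GY^*-g$. Then $\mathbb E\|\Delta\|^2\le C$, $\mathbb E\|G\|_F^2\le C$ and $\|Y-Y^*\|=O_p(1)$.*

*Proof.* Consider peer contagion. Given $X_i$, the degree $d_i$ is binomial with parameters $n-1$ and $t(X_i)\ge c_0$. Given also the $i$th row of $A$, the values $Y_j^*$ at the neighbors of $i$ are i.i.d., with mean $g(X_i)$ and bounded variance. Hence both $\mathbb E\Delta_i^2$ and $\mathbb E\sum_jG_{ij}^2$ are at most $C\,\mathbb E[1/\max(d_i,1)]\le C/n$.

Under latent contagion, $G_{ij}\le C/n$ and $\Delta_i=\sum_jP_{ij}\{Y_j^*-g(X_i)\}/\sum_jP_{ij}$. Given $X_i$, the terms of the numerator are independent and centered. The same bounds follow.

Finally, $(I-\beta G)(Y-Y^*)=\beta\Delta$. Conjugating $G$ by the diagonal matrix of square-root degrees gives a symmetric matrix with spectrum in $[-1,1]$. With probability tending to one, all degrees lie in $[c_0n/2,n]$, and then $\|(I-\beta G)^{-1}\|\le C$. ∎

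Write $\mathbb P$ for the law of $(X,W,N,Y)$ and $\mathbb Q$ for the law of $(X,W,N,Y^*)$.

**Lemma 2.** *Suppose that $Y^*=U+\zeta$, where $\zeta$ is standard normal and independent of $(X,W,U,A,N)$. Then $\mathbb P(B)\ge\exp\{-C/\mathbb Q(B)\}$ for every event $B$.*

*Proof.* Given $(X,W,U,A,N)$, we have $Y^*\sim\mathcal N(U,I)$ and $(I-\beta G)Y\sim\mathcal N(U-\beta g,I)$. The log ratio of the conditional densities of $Y^*$ and $Y$, evaluated at $Y^*$, is

$$-\log\det(I-\beta G)-\beta\zeta^\top\Delta+\tfrac12\beta^2\|\Delta\|^2.$$

The middle term has mean zero because $\operatorname{tr}G=0$. The eigenvalues of $G$ lie in $[-1,1]$, so the first term is at most $\beta\operatorname{tr}G+C\operatorname{tr}G^2\le C\|G\|_F^2$.

Lemma 1 and data processing give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C$. Applying data processing to the indicator of $B$ gives $\mathbb Q(B)\log\{1/\mathbb P(B)\}\le C+\log2$. ∎

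The next lemma is a form of the channel comparison in Polyanskiy and Wu (2018).

**Lemma 3.** *Let $H$ be an independent Erdős–Rényi graph with edge probability $\rho=\min(2\chi,1)$. For any two joint laws of $A$ and an auxiliary variable $V$, the divergence between the laws of $(V,N)$ is at most the divergence between the laws of $(V,H,(A_e)_{e\in H})$.*

*Proof.* Put $\psi_a=(1-a)\psi_0+a\psi_1$. Since $\psi_a\ge a(1-a)(\psi_0+\psi_1)$,

$$\partial_a^2\,\mathrm{KL}(\psi_a\|\psi_b)=\int\frac{(\psi_1-\psi_0)^2}{\psi_a}\le\frac{2\chi}{a(1-a)}.$$

Integrating twice from $a=b$, or using data processing if $\rho=1$, gives

$$\mathrm{KL}(\psi_a\|\psi_b)\le\rho\,\mathrm{KL}(\mathrm{Bern}(a)\|\mathrm{Bern}(b)). \tag{6}$$

The right side is the divergence obtained by revealing the bit with probability $\rho$. Replace the observations $N_e$ by such revelations, one dyad at a time. By (6) and the chain rule, conditioning on all other observations, no replacement decreases the divergence. ∎

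We also use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6):

$$\int\min(d\mathbb Q_0,d\mathbb Q_1)\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\}. \tag{7}$$

## B Estimating the Tree Densities

**Lemma 4.** *For fixed $k$, $\|\hat\tau_k-\tau_k\|=O_p\big(n^{-1/2}\min(1,\lambda)^{-k/2}\big)$.*

*Proof.* Fix a tree with $V$ vertices. Let $B$ be the largest empirical root mean square of a mark, evaluated at either $Y$ or $Y^*$. By Lemma 1, $B=O_p(1)$.

Write $\hat A=A+E$ and expand the product over edges. Consider the term that uses $E$ on a subforest with $l\ge1$ edges, covering $v\ge l+1$ vertices. Condition on $A$ and all node variables. The sum over the other $V-v$ indices is at most $(nB)^{V-v}$ in absolute value.

Products of entries of $E$ over different edge sets are uncorrelated, and each edge set arises from at most $v!$ placements. The conditional second moment of the term is therefore at most

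$$Cn^{-2V}(nB)^{2(V-v)}(nB^2)^v\chi^{-l}\le CB^{2V}n^{-1}\lambda^{-l}.$$

It remains to treat the term that uses only $A$. Marks are affine in $Y$ and $0\le A_{ij}\le1$. Replacing $Y$ by $Y^*$ therefore changes this term by at most $CB^{V-1}n^{-1/2}\|Y-Y^*\|=O_p(n^{-1/2})$.

After the replacement, each summand has mean $\tau(T)$ and bounded second moment. Summands on disjoint vertex sets are independent, so their average has variance $O(1/n)$. ∎

## C Controlling the Homophily Term

From now on, $D=2d-3$. Thus $k_d=2D+2$ for $d\le3$, and $k_d=2D+1$ for $d\ge4$.

For a marked tree $T$ with root $o$, let $v_T\in\mathbb R^d$ be the expectation (5) with an additional factor $X_o$. Let $\mathcal V_j$ be the span of the $v_T$ with $|T|\le j$. Then $\mu,m\in\mathcal V_0$. The inner product $v_T^\top v_{T'}$ is the density of the tree formed by joining the two roots.

Say that a function of $(X,W)$ has *cost* at most $j$ if it is a linear combination of products

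$$W_a\prod_lX^\top v_{T_l},\qquad\sum_l(|T_l|+1)\le j.$$

For example, $t$ and $s$ have cost at most $1$. Attaching the trees $T_l$ to a new root gives the following rule.

**(R)** If $h$ and $h'$ have total cost at most $j$, then $\mathbb E[hh'X]\in\mathcal V_j$, and $\mathbb E[hh']$ is a linear function of $\tau_j$ whose coefficients depend only on those of $h$ and $h'$. The same holds for $h'=Y^*$, counted with cost $0$.

Put $S=\mathbb E[tXX^\top]\succeq c_0^2I$ and $S'=\mathbb E[t^2XX^\top]$. By (R), $S\mathcal V_j\subset\mathcal V_{j+2}$ and $S'\mathcal V_j\subset\mathcal V_{j+3}$. By (4),

$$S\delta=\mathbb E[tY^*X]-\mathbb E[t(W^\top\gamma)X]-\beta\,\mathbb E[sX]\in\mathcal V_1. \tag{8}$$

We say that a membership or cost bound holds *boundedly* if the coefficients can be chosen at most $C$ in absolute value. This is the case in (8).

**Lemma 5.** *If $z\in\mathcal V_2$ boundedly, then $S^{-1}z\in\mathcal V_{D-1}$ and $S^{-1}S'S^{-1}z\in\mathcal V_D$ boundedly. In particular, $\delta\in\mathcal V_{D-1}$ and $tf$ has cost at most $D+1$, both boundedly.*

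*Proof.* Assumptions 1 and 3 give

$$\|a\mu+bm\|^2\ge\mathbb E(at+bs)^2\ge c_0^3(a^2+b^2).$$

So $\mathcal U=\operatorname{span}(\mu,m)$ is two-dimensional, and its bounded elements lie boundedly in $\mathcal V_0$.

Let $\Pi$ be the projection onto $\mathcal U^\perp$. Let $\sum_{l\le d-2}\alpha_lx^l$ be the characteristic polynomial of $\Pi S\Pi$ on $\mathcal U^\perp$. Then $|\alpha_0|\ge c$, and $\sum_l\alpha_l(\Pi S)^l\Pi=0$ by the Cayley–Hamilton theorem. Telescoping gives

$$S^l-(\Pi S)^l\Pi=S^l(I-\Pi)+\sum_{j<l}S^j(I-\Pi)S(\Pi S)^{l-1-j}\Pi.$$

Multiply by $\alpha_l/\alpha_0$, sum over $l$, and apply the result to $S^{-1}z$. This yields

$$S^{-1}z=\sum_{l=0}^{d-3}a_lS^lz+\sum_{l=0}^{d-2}S^lu_l,\qquad u_l\in\mathcal U. \tag{9}$$

With $\Pi$ and $z$ fixed, the $a_l$ and $u_l$ are smooth functions of $S$, with bounded values and derivatives. Every term of (9) lies boundedly in $\mathcal V_{2d-4}=\mathcal V_{D-1}$.

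Now apply (9) to $S+\eta S'$ and differentiate at $\eta=0$. The left side becomes $-S^{-1}S'S^{-1}z$. Each term on the right has at most one factor $S$ replaced by $S'$, so it lies boundedly in $\mathcal V_D$. The last claim follows from (8) and (4). ∎

*Proof of Proposition 1(a).* The vectors $v_T$ with $|T|\le D$ have the same Gram matrix in both models. After an orthogonal transformation of model 1, they coincide. The spaces $\mathcal V_j$ for $j\le D$, and the functions $t,s,g$, are then common to the two models.

Put $q=t(f_1-f_0)$, which has cost at most $D+1$. By Assumption 3, it suffices to show that $q=0$ almost surely in either model.

Suppose first that $tf_0$ has cost at most $k_d-D-1$. Then (R) gives

$$0=\mathbb E_0[q(tY^*-tf_0)]=\mathbb E_1[q(tY^*-tf_0)]=\mathbb E_1q^2.$$

This settles $d\le3$. It also settles $d\ge4$ when $\delta_0\in\mathcal V_{D-2}$.

Assume now that $d\ge4$ and $\delta_0\notin\mathcal V_{D-2}$, and let $S$ refer to model 0. By (8), any $S$-invariant space containing $\mathcal V_1$ contains $\delta_0$. Hence none of the $d-2$ spaces

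$$\mathcal V_1\subset\mathcal V_3\subset\dots\subset\mathcal V_{D-2}$$

is invariant. They are therefore proper and strictly increasing, so their dimensions are $2,3,\dots,d-1$. Since $\delta_0\in\mathcal V_{D-1}$, it follows that $\mathcal V_{D-1}=\mathbb R^d$.

For every $h$ of cost at most $D$, rule (R) gives

$$\mathbb E_0[hq]=\mathbb E_0[h(tf_1-tY^*)]=\mathbb E_1[h(tf_1-tY^*)]=0. \tag{10}$$

Write $q=tX^\top u+h_1$, where $u=\delta_1-\delta_0$ and $h_1$ has cost at most $1$. Every coordinate of $X$ has cost at most $D$, so (10) gives $Su=-\mathbb E_0[h_1X]\in\mathcal V_1$.

Thus $u$ and $\delta_0$ both belong to $\mathcal V_1+S^{-1}\mathcal V_1$. This space has dimension at most three, because $S$ maps it into $\mathcal V_3$. As $\delta_0\notin\mathcal V_1$, there is a scalar $\kappa$ with $u-\kappa\delta_0\in\mathcal V_1=\mathcal V_0$.

Consequently $q=\kappa tf_0+h_2$, where $h_2$ has cost at most $2$. Hence

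$$z:=\mathbb E_0[tqX]=\kappa\,\mathbb E_0[t^2Y^*X]+\mathbb E_0[th_2X]\in\mathcal V_3.$$

The function $tX^\top z$ has cost at most $5$, and $5\le D$ because $d\ge4$. So (10) gives $\|z\|^2=\mathbb E_0[q\,tX^\top z]=0$. Using (10) once more, $\mathbb E_0q^2=z^\top u+\mathbb E_0[h_1q]=0$. ∎

*Proof of Proposition 1(b).* We first construct an instrument in model 0. All regressions here are weighted by $t$, and their coefficients are bounded by Assumption 3.

Let $r=g-W^\top\gamma'-X^\top v$ be the residual of $g$ on $(W,X)$. The normal equations give $Sv\in\mathcal V_1$. By Lemma 5, $tr$ has cost at most $D+1$, boundedly.

Next let $h=tr-W^\top\gamma''-X^\top v'$ be the residual of $tr$ on $(W,X)$. Its normal equations give $Sv'+S'v\in\mathcal V_2$ boundedly. Lemma 5 then gives $v'\in\mathcal V_D$, so $h$ has cost at most $D+1$, boundedly. Moreover,

$$\mathbb E_0[hs]=\mathbb E_0[thr]=\mathbb E_0[t^2r^2]\ge c_0^3.$$

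In model 1, write $\delta_1=\sum_{|T|\le D-1}c_Tv_T$ with bounded coefficients. Hold these coefficients and those of $h$ fixed, and consider

$$\Psi=\mathbb E\Big[h\Big(tY^*-tW^\top\gamma_1-tX^\top\sum_Tc_Tv_T-\beta_1s\Big)\Big],$$

where the expectation and all vectors $v_T$ are computed in the model at hand. By (R), $\Psi$ is one linear function of $\tau_{2D+2}$, with bounded coefficients. It equals $0$ in model 1 and $(\beta_0-\beta_1)\mathbb E_0[hs]$ in model 0. ∎

## D Controlling the Divergence

We describe examples in unnormalized coordinates. A *design* is a compactly supported law of $(x,U)\in\mathbb R^d\times\mathbb R$, with $x_1>0$ on its support, that satisfies the following conditions. Here $a=x_2/x_1$.

1. $\mathbb Ex_j=0$ for $j\ge2$, $\mathbb E[x_jU]=0$ for $j\ge3$, and $\mathbb E[x_2U]\ne0$.
2. The variables $1,x_1,\dots,x_d,a$ are linearly independent.
3. $\mathbb E[U\mid x]-b_*a$ is an affine function of $x$, for some constant $b_*$.

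**Lemma 6.** *Suppose that $|a|\le R$ and that*

$$\beta=4R^2b_*\,\frac{\mathbb Ex_1}{\mathbb E[x_2U]} \tag{11}$$

*lies in $(-1,1)$. Then, for small $c_0$, the design defines a model in $\mathcal M$ with peer effect $\beta$. In this model $X$ is a coordinatewise rescaling of $x$, and $Y^*=U+\zeta$ as in Lemma 2.*

*Proof.* Set $X=c_1(x_1,\ x_2/(2R),\ c_2x_3,\dots,c_2x_d)$. The first two coordinates contribute at least $\frac34c_1^2x_1x_1'$ to an inner product. Taking $c_2$ and then $c_1$ small puts all inner products in a compact subset of $(0,1)$.

Let the nonconstant covariates be independent random signs, and let $\varepsilon=U-\mathbb E[U\mid x]+\zeta$. By condition 1,

$$g:=\frac{X^\top\mathbb E[XU]}{X^\top\mathbb EX}=\frac{\mathbb E[x_1U]}{\mathbb Ex_1}+\frac{\mathbb E[x_2U]}{4R^2\,\mathbb Ex_1}\,a.$$

So $\mathbb E[U\mid x]-\beta g$ is affine in $X$. Its coefficients define $\gamma$ and $\delta$, and $g$ then solves (3). Condition 2 gives Assumption 3. ∎

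Each family of designs below depends continuously on a compact parameter and is supported in one compact subset of $\{x_1>0\}$. We use the same $R,c_0,c_1,c_2$ throughout a family.

Assign a positive integer weight $w_j$ to each coordinate $x_j$, and the weight $\sum_j\alpha_jw_j$ to the monomial $x^\alpha$. Two designs are *$k$-matched* if the following hold for every bounded function $\phi$.

**(F)** In both designs, $\mathbb E[\phi(U)x_jx^\alpha]=0$ whenever $x^\alpha$ has weight at most $w_j-2$.

**(M)** The designs have the same value of $\mathbb E[\phi(U)x^\alpha]$ whenever $x^\alpha$ has weight at most $k-1$ and involves only coordinates with $2w_j\le k$.

Condition (F) hides coordinate $j$ from small trees. Condition (M) matches the moments that remain visible.

**Lemma 7.** *Let $\pi_0,\pi_1$ be $k$-matched designs, and let $\mathbb Q_0,\mathbb Q_1$ be the corresponding laws of $(W,N,Y^*)$. If $\lambda\le1$, then*

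$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le C_k\min\{1,\mathrm{KL}(\pi_0\|\pi_1)\}\,(1+n\lambda^k).$$

*For every $\lambda$, the divergence is at most $n\,\mathrm{KL}(\pi_0\|\pi_1)$.*

*Proof.* The last claim is data processing. For the first, we begin by showing that the designs agree on small trees.

Let $T$ have at most $k-1$ edges, and consider $\mathbb E[\prod_v\phi_v(U_v)\prod_{uv\in T}X_u^\top X_v]$ for arbitrary bounded $\phi_v$. Expanding the inner products gives a sum over assignments of a coordinate to each edge. Each summand is a product of moments, one for each vertex.

Call a component of $T-e$ *deficient* if $e$ is assigned coordinate $j$ and the component has at most $w_j-2$ edges. Suppose that a deficient component exists, and choose a smallest one. Let $v$ be the endpoint of $e$ inside it. The components beyond the other edges at $v$ are smaller, so they are not deficient. The weights on those edges therefore sum to at most $w_j-2$. By (F), the moment at $v$ vanishes in both designs.

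If no component is deficient, every assigned coordinate has $2w_j-1\le|T|$, and the weights at any vertex sum to at most $|T|$. By (M), the summand is the same in both designs.

Expanding the factors $1-P_{uv}$ now shows that $((U_v)_v,(A_e)_{e\in T})$ has the same law under both designs.

Next, reveal $U$ and apply Lemma 3. Given $H$, the data on different components are independent. Tree components with fewer than $k$ edges contribute no divergence. Any other component, with $l$ edges, contributes at most

$$l\min\{2\,\mathrm{KL}(\pi_0\|\pi_1),\ \log(1/c_0)\}.$$

The first bound is data processing from its at most $2l$ vertices. The second holds because $U$ has the same law in both designs, and each edge configuration has conditional probability at least $c_0^l$.

It remains to count the edges in these components. An edge in a component with at least $k$ edges belongs to a connected subgraph with exactly $k$ edges. The expected number of such subgraphs is at most $C_kn^{k+1}\rho^k\le C_kn\lambda^k$. A smaller component that is not a tree has no more vertices than edges. Since $n\rho\le2$, the expected number of these is at most $C_k$. ∎

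## E Models That Agree on Small Trees

In Sections E.1 and E.2, the weights are $w_1=1$ and $w_j=2j-3$ for $j\ge2$. In particular, $w_d=D$.

### E.1 Rank at least four

**Lemma 8.** *For $d\ge4$, there is a family of pairwise $(4d-5)$-matched designs $\pi_\theta$, indexed by a nondegenerate compact interval, with $|\beta_\theta|<1$ and*

$$|\beta_\theta-\beta_{\theta'}|\ge c|\theta-\theta'|,\qquad\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le C(\theta-\theta')^2. \tag{12}$$

*Proof.* We prescribe the degree-weighted moments to be those of a Gaussian errors-in-variables model. We then realize them by a finitely supported law.

**The Gaussian model.** Put $L=4D+1$. Let $R\ge1$ be the largest node of the $(L+1)$-point Gaussian quadrature rule for $\mathcal N(0,1)$. Set $M=2R+1$ and $b=1/(16R^2)$. With independent standard normal variables $\xi_1,\dots,\xi_{d+1}$, define

$$a=\xi_1,\qquad x_1=M+\xi_1+\xi_2+\eta\xi_3,\qquad y=(1+b)\xi_1+\xi_2,$$

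$$x_j=\xi_j+\xi_{j+1}\quad(3\le j<d),\qquad x_d=\xi_d+\sqrt\theta\,\xi_{d+1}.$$

Write $z=(x_3,\dots,x_d)$, and let $\mathbb E'$ denote this Gaussian expectation.

Conditioning on $z$ leaves $(\xi_3,\dots,\xi_{d+1})$ free only in the direction $(1,-1,\dots,\pm1,\mp\theta^{-1/2})$. Hence $\operatorname{Var}'(\xi_3\mid z)=1/(d-2+1/\theta)$. The affine function $F(a,x_1,z)=\mathbb E'[y\mid a,x_1,z]$ therefore has coefficient

$$b_\theta=b+\frac{\eta^2}{d-2+1/\theta+\eta^2} \tag{13}$$

on $a$. When $\eta=0$, we have $F=ba+x_1-M$.

**The prescribed moments.** Let $\mathcal P$ be the space of polynomials in $(a,x_1,z)$ of degree at most $L$. Since $b_\theta>0$, the functions $(x_1,F,z)$ form an affine coordinate system. Each $h\in\mathcal P$ thus has a unique decomposition $h=x_1h_1+h_2(F,z)$. Define

$$\Lambda_{\eta,\theta}(h)=\mathbb E'h_1+K\,\mathbb E\,h_2(ba'-M,z'), \tag{14}$$

where $a'$ and the coordinates of $z'$ are independent and uniform on $[-1,1]$.

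Let $\mathcal S=\{x_1>0,\ |a|\le R\}$. We claim that, for large $K$, $\Lambda_{0,1}(h)>0$ for every nonzero $h\in\mathcal P$ that is nonnegative on $\mathcal S$.

Otherwise, along a sequence $K\to\infty$, there are such polynomials $h^K$ of unit norm with

$$0\le K\,\mathbb E\,h^K(a',0,z')\le-\mathbb E'h_1^K.$$

A limit point $h$ vanishes on an open subset of $\{x_1=0\}$, so $h=x_1h_1$. It also satisfies $h_1\ge0$ on $\mathcal S$ and $\mathbb E'h_1\le0$.

The product quadrature rule in $\xi$ computes $\mathbb E'h_1$ exactly, has positive weights, and has all its nodes mapped into $\mathcal S$. So $h_1$, as a polynomial in $\xi$, vanishes on a grid with $L+1$ points per coordinate. The map $\xi\mapsto(a,x_1,z)$ is onto, so $h_1=0$. This contradicts $\|h\|=1$ and proves the claim. Fix such a $K$.

**Realizing the moments.** Consider the convex cone in $\mathcal P^*$ generated by evaluations at points of $\mathcal S$. The functional $\Lambda_{0,1}$ lies in its interior, since otherwise a separating or supporting hyperplane would contradict the claim. It is therefore interior to a simplex whose vertices are finite positive combinations of evaluations.

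Consequently, every nearby functional is represented by a measure on one fixed finite subset of $\mathcal S$. The masses are positive and depend affinely on the functional. Since $\Lambda_{\eta,\theta}$ is smooth in $(\eta,\theta)$, this applies to all $\theta\in[1,1+\eta]$ for a small fixed $\eta>0$.

The representing measure has total mass $\Lambda_{\eta,\theta}(1)=K$. Draw $(a,x_1,z)$ from its normalization, and put $x_2=ax_1$. Let $U$ take the values $\pm B$ with conditional mean $F$, where $B$ exceeds $2|F|$ on the support for all $\theta$. This defines $\pi_\theta$. Its probabilities are positive and smooth in $\theta$, which gives the divergence bound in (12).

**Checking the match.** Since $U$ takes two values, it suffices to consider $\phi(U)=U^e$ with $e\in\{0,1\}$. By (14),

$$\mathbb E[U^ex_1^ix_2^jz^\alpha]=\begin{cases}K^{-1}\,\mathbb E'[y^ea^jx_1^{i+j-1}z^\alpha],&i+j\ge1,\\[2pt] \mathbb E(ba'-M)^e\ \mathbb E(z')^\alpha,&i=j=0.\end{cases} \tag{15}$$

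The second line does not depend on $\theta$. In the first line, a monomial of weight at most $2D$ contains $x_d$ at most once. Its expectation is then free of $\theta$ as well. This proves (M) with $k=2D+1$.

For (F), take $l\ge3$ and multiply $x_l$ by a monomial of weight at most $w_l-2$. In the second line of (15), the centered variable $z'$ corresponding to $x_l$ appears exactly once, so the expectation is zero.

In the first line, one factor $x_1$ has been removed. Apart from $x_l$, $a$ and $y$, the remaining factors have total weight at most $w_l-3<w_{l-1}$. If $l=3$, there are no such factors. If $l\ge4$, they involve only $x_1$ and $x_3,\dots,x_{l-2}$. In both cases, everything multiplying $x_l$ is a function of $\xi_1,\dots,\xi_{l-1}$, so the expectation is again zero.

**Checking the design conditions.** Formula (15) gives $\mathbb Ex_1=1/K$, $\mathbb Ex_2=0$ and $\mathbb E[x_2U]=(1+b)/K$. Together with (F), this gives condition 1. Condition 2 holds because an interior point of the cone is positive on nonzero squares. Condition 3 holds with $b_*=b_\theta$.

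By (11), $\beta_\theta=4R^2b_\theta/(1+b)$. This is below $1/2$ for small $\eta$, and its derivative in $\theta$ is positive by (13). ∎

### E.2 Ranks two and three

**Lemma 9.** *For $d\in\{2,3\}$, there are pairwise $(4d-4)$-matched designs $\pi_\theta$, $\theta\in[0,1]$, with $|\beta_\theta|<1$ and $\beta_0\ne\beta_1$. They satisfy (12) on $[1/4,3/4]$. For $\theta\in\{0,1\}$, the residual $U-\mathbb E[U\mid x]$ is independent of $x$.*

*Proof.* We construct measures on nearby level sets whose moments are affine in the level.

Let $v$ be uniform on $\{1,2\}$ if $d=2$, and uniform on $[1,2]$ if $d=3$. Let $\ell(v)$ be the affine least squares fit to $1/v$, and put $z=1/v-\ell(v)$. When $d=2$ we have $z=0$, and we omit this variable throughout. Call the resulting law $\sigma_0$.

Give $v$ weight $1$ and $z$ weight $3$, and let $\mathcal P_j$ be the polynomials in $(v,z)$ of weight at most $j$. The polynomial

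$$q=1-v\ell(v)-vz$$

has weight exactly $D+1$. A polynomial vanishes on the support of $\sigma_0$ if and only if it is a multiple of $q$. For $d=2$, this holds because $q=(1-v)(2-v)/2$. For $d=3$, it holds because $q$ is irreducible and the support is an infinite subset of its zero set.

**Measures with affine moments.** Let $\mathcal N=v\mathcal P_D+z\mathcal P_1$. Its elements have weight at most $D+1$ and no constant term, so $\mathcal N\cap q\mathcal P_D=\{0\}$. There is therefore a linear functional $\dot\sigma$ on $\mathcal P_{2D+1}$ with

$$\dot\sigma=0\ \text{ on }\mathcal N,\qquad\dot\sigma(qh)=\sigma_0(vh)\ \text{ for }h\in\mathcal P_D.$$

For every real $u$, the functional $\sigma_0+u\dot\sigma$ vanishes on $(q-uv)\mathcal P_D$.

We show that, for small $|u|$, it is represented by a positive measure $\sigma_u$ on $\{q=uv\}$. Let $\bar\sigma_u$ be obtained from $\sigma_0$ by moving its two atoms to the nearby roots of $q=uv$ if $d=2$, or by shifting $z$ by $-u$ if $d=3$.

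Choose a complement $\mathcal R$ of $q\mathcal P_D$ in $\mathcal P_{2D+1}$. For small $|u|$, it is also a complement of $(q-uv)\mathcal P_D$, and its Gram matrix under $\bar\sigma_u$ is uniformly positive definite. Hence there is $h_u\in\mathcal R$, tending to zero with $u$, such that

$$\int hh_u\,d\bar\sigma_u=(\sigma_0+u\dot\sigma-\bar\sigma_u)(h)\qquad\text{for all }h\in\mathcal R.$$

The measure $\sigma_u=(1+h_u)\bar\sigma_u$ has the required moments.

**The designs.** For $\kappa\in\{1,2\}$, map $(v,z)$ to $(x_1,x_2,x_3)=(\kappa v,\kappa^2,\kappa z)$. Since $\kappa=(x_2+2)/3$, the function

$$r=\kappa q/v=a-\kappa\ell(v)-x_3$$

equals $a$ plus an affine function of $x$.

Fix a small $\eta>0$. For $j\in\{-1,0,1\}$, let $\Gamma_j$ be the sum over $\kappa$ of the images of $\sigma_{j\eta/\kappa}$. Then $r=j\eta$ on the support of $\Gamma_j$. For each $\kappa$, the measures $\Gamma_{-1}+\Gamma_1$ and $2\Gamma_0$ have the same moments up to weight $2D+1$.

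Define the law of $x$ and a label $J$ by normalizing the measure that equals

$$\Gamma_{\pm1}\ \text{ on }\{J=\pm1\},\qquad(1-\theta)(\Gamma_{-1}+\Gamma_1)+2\theta\,\Gamma_0\ \text{ on }\{J=0\}.$$

The normalizing constant does not depend on $\theta$. Put $U=\kappa^2+bJ$ for a small $b>0$. Then

$$\mathbb E[U\mid x]=\kappa^2+\frac{b\,r}{\eta(2-\theta)},$$

which gives condition 3. Property (M) holds with $k=2D+2$. Property (F) is vacuous for $d=2$. For $d=3$ it holds because every $\sigma_u$ vanishes on $z\mathcal P_1$.

Finally, replace $x_2$ by $x_2-x_1\mathbb Ex_2/\mathbb Ex_1$. This change does not depend on $\theta$, shifts $a$ by a constant, and preserves (F) and (M). Now $\mathbb Ex_2=0$. As $\eta,b\to0$, with $\kappa$ uniform on $\{1,2\}$ in the limit,

$$\mathbb E[x_2U]\to\mathbb E\kappa^4-\frac{\mathbb E\kappa^3\,\mathbb E\kappa^2}{\mathbb E\kappa}=1.$$

Together with (F), this gives condition 1.

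Condition 2 is equivalent to linear independence of $1,\kappa,r,x_1,x_3$. On a piece where $\kappa$ and $r=\pm\eta$ are fixed, $1,x_1,x_3$ are linearly independent. Across pieces, $(\kappa,r)$ takes all four values in $\{1,2\}\times\{\pm\eta\}$. So condition 2 holds.

By (11) and (M), $\beta_\theta$ is a nonzero constant times $1/(2-\theta)$. Taking $b$ small after fixing $\eta$ ensures $|\beta_\theta|<1$. Since $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$, the bounds (12) hold on $[1/4,3/4]$.

At $\theta=1$, $U$ is a function of $x$. At $\theta=0$, the residual equals $\pm b/2$ with equal probabilities for every $x$. ∎

### E.3 Independent errors in high rank

**Lemma 10.** *For $d=2L+3$ with $L\ge1$, there are two $(2L+1)$-matched designs with different peer effects in $(-1,1)$, in each of which $U$ is a function of $x$.*

*Proof.* Let $x_1$ be uniform on $\{1,2\}$. Independently, let $a,\xi_0,\dots,\xi_L,\xi_1',\dots,\xi_L'$ be independent uniform signs. Put $x_2=ax_1$ and $U=x_2+\xi_0$. Give $x_1$ and $x_2$ weight $1$, and take the remaining coordinates as follows.

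| Weight | Coordinates |
|---|---|
| $1$ | $\xi_0-\xi_1-\frac25x_2$ and $a-\xi_1'-\frac35x_2$ |
| $j=2,\dots,L$ | $\xi_{j-1}-\xi_j$ and $\xi_{j-1}'-\xi_j'$ |
| $L+1$ | $\xi_L-b\xi_L'$ |

Condition 1 follows from $\mathbb E[x_2U]=5/2$, $\mathbb E[\xi_0U]=1$ and $\mathbb E[aU]=3/2$. The $2L+5$ variables in condition 2 span the same space as $1,x_1,x_2$ and the $2L+2$ signs, so they are linearly independent. Telescoping shows that $U-ba$ is linear in $x$, which gives condition 3.

A coordinate of weight $j\ge2$ is centered and is independent of $U$ and the coordinates of weight at most $j-2$, taken jointly. This gives (F). Only the last coordinate depends on $b$, and (M) excludes it when $k=2L+1$. Take $b=0$ for one design and a small $b>0$ for the other. ∎

## F Proofs of the Main Results

*Proof of Theorem 2.* The model selected in Definition 1 has tree densities within $2\|\hat\tau_k-\tau_k\|+1/n$ of the true ones. Lemma 4, Proposition 1(b) and the trivial bound $|\hat\beta_k-\beta|\le2$ give the upper bound.

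For the lower bound, take the family from Lemma 8 or Lemma 9. In the interval where (12) holds, choose two parameters at distance $c\,r_n(k_d)$. By Lemma 7, the corresponding laws of $(W,N,Y^*)$ have bounded divergence.

By (7), any estimator applied to $(W,N,Y^*)$ errs by at least half the difference in peer effects, with probability at least $c$ under one of these laws. Lemma 2 transfers this statement to the actual data $(W,N,Y)$. By (12), the difference in peer effects is at least $c\,r_n(k_d)$. ∎

*Proof of Theorem 1.* If $n\lambda^{k_d}$ is bounded along a subsequence, then $r_n(k_d)$ is bounded away from zero along it. Theorem 2 then rules out uniform consistency.

For the converse, note that marks are affine in $Y^*$. So $\tau_k$ depends only on the law of $(X,W)$ and on $(\gamma,\delta,\beta)$. Under weak convergence, Assumption 1 defines a compact set of these objects. On that set, $m$ is bounded and is the unique solution of

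$$m=\mathbb E\Big[X\Big(W^\top\gamma+X^\top\delta+\beta\frac{X^\top m}{X^\top\mu}\Big)\Big].$$

This equation is preserved under limits, because $X^\top\mu\ge c_0$. Hence $m$ and $\tau_k$ are continuous, and Assumption 3 defines a closed subset.

By compactness and Proposition 1(a), $\beta$ is a uniformly continuous function of $\tau_{k_d}$ on $\mathcal M$. If $n\lambda^{k_d}\to\infty$, Lemma 4 shows that $\hat\tau_{k_d}$ is uniformly consistent. So is $\hat\beta_{k_d}$. ∎

*Proof of Theorem 3.* Appending independent uniform signs as coordinates of weight $1$ preserves the design conditions, (F) and (M). If $k\in\{4,8\}$, use the endpoints of the family in Lemma 9, appending coordinates when $d>3$. Otherwise use Lemma 10 with $L=\lfloor(d-3)/2\rfloor$, appending one coordinate if $d$ is even. Here $2L+1\ge d-3$.

In every case the two designs are $k$-matched, and $\varepsilon=U-\mathbb E[U\mid x]+\zeta$ is independent of $(X,W)$. When $n\lambda^k=O(1)$, Lemma 7, inequality (7) and Lemma 2 bound the larger error probability of any test away from zero. ∎

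*Proof of Proposition 2.* Take any model from Appendix E, and clip the entries of $\hat P$ to $[0,1]$. Work first under $\mathbb Q$, conditional on $(X_l,U_l)$ for all $l\ne i$.

Changing $(X_i,U_i)$ affects only $Y_i^*$ and the $n-1$ observations $N_{ij}$. By (6), any two of the resulting laws have divergence at most $C(1+\bar\lambda)$. Apply (7) and average over two independent draws of $(X_i,U_i)$. This gives

$$\mathbb E_{\mathbb Q}(\hat P_{ij}-P_{ij})^2\ge c\,\mathbb E\{(X_i-X_i')^\top X_j\}^2,$$

where $X_i'$ is an independent copy of $X_i$. The right side is a positive constant by Assumption 3.

The average squared error is at most $1$ and has mean at least $c$. It therefore exceeds $c/2$ with $\mathbb Q$-probability at least $c/2$. Lemma 2 completes the proof. ∎

## References

Abbe, E., Li, S. and Sly, A. (2020). Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695.

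Bandeira, A., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2.

Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Annals of Statistics* 39.

Boucher, V. and Houndetoungan, A. (2025). Estimating peer effects using partial network data. arXiv:2509.08145.

Chang, J., Kolaczyk, E. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *Journal of the American Statistical Association* 117.

Hayes, A. and Levin, K. (2025). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Lewbel, A., Qu, X. and Tang, X. (2025). Estimating social network models with link misclassification. arXiv:2509.07343.

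Li, Y., de Paula, Á. and Wang, W. (2026). Estimating network spillovers under dense measurement error. arXiv:2607.19625.

McMillan, A. and Smith, A. (2016). When is nontrivial estimation possible for graphons and stochastic block models? arXiv:1604.01871.

Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Sogan, R. B. and Rebafka, T. (2026). Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, J., Ye, S. and Huang, D. (2026). Linear regression with probabilistic networks for network-linked data. arXiv:2610.18937.
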